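# A Universal Law of Catastrophic Forgetting for Wide Neural Networks on Random Orthogonal Transformation Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the forgetting curve of infinitely wide neural networks, in the neural tangent kernel regime, on a stream of nonlinear tasks related by random orthogonal transformations. The data have latent dimension $d$ and observed dimension $p$. We prove that, as $d\to\infty$, each new task erases a fraction $(d/p)^k$ of the degree-$k$ component of an old target. The resulting formula for the test risk is uniform in $p$ and in the number of tasks, and it does not depend on the depth or the activation function. A wide network therefore keeps degree $k$ for about $(p/d)^k$ tasks, while a single neuron keeps it for about $p/(kd)$ tasks. We also prove that no continual learning method with comparable weight movement can retain more than about four times as many tasks as vanilla gradient descent on the same wide network. Further results cover random permutations, noisy features, and the cost of relearning a forgotten task.

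## 1 Introduction

A neural network trained on several tasks in sequence tends to lose accuracy on the earlier ones. This is known as catastrophic forgetting. Methods such as Elastic Weight Consolidation [5] and Synaptic Intelligence [6] reduce it by protecting selected weights. Experiments show that simply widening the network also reduces it [1, 4]. On permuted MNIST, Goldfarb and Hand [1] found that width recovers much of the accuracy that these dedicated methods recover.

To explain this, they analyzed two linear regression tasks with low-dimensional latent structure, related by a random orthogonal transformation. With $n$ examples and $p$ features, they bounded forgetting by a multiple of $\sqrt{n/p}$. In a linear model, however, $p$ is both the number of parameters and the input dimension. In their experiment the input dimension is fixed, the tasks are nonlinear, and there are more than two of them. Their analysis thus leaves open how many tasks a very wide network can retain, and how much a continual learning method could add. Both [1] and its sequel [2] ask for a theory of nonlinear models, and [1] proposes extremely overparameterized models as the baseline against which such methods should be judged.

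The goal of this paper is to compute that baseline. We keep the latent subspace and the random orthogonal transformations, and we allow an arbitrary target $g$ and any number of tasks. The learner is an infinitely wide multilayer perceptron, trained to convergence on each task with no regularization. Let $g_k$ be the degree-$k$ component of $g$ and let $\rho=d/p$. Consider a task learned late in a long stream, with enough examples to learn degrees up to $L$. Our main result says that, after $T$ further tasks, these degrees contribute

$$
2\sum_{k=1}^{L}\|g_k\|^2\Big(1-(1-\rho^k)^T\Big)+o(1) \tag{1}
$$

to its risk. For a single neuron that represents the target exactly, the corresponding formula has $(1-\rho)^{kT}$ in place of $(1-\rho^k)^T$. The two agree for linear targets. For nonlinear targets, the single neuron loses high degrees first and the wide network loses them last.

Our contributions are the following.

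- We give an asymptotically exact formula for the risk on any task in a stream of any length. It is the same for all fully connected architectures with biases and a nonpolynomial activation.
- We prove a matching limit for every method whose weight movement is not much larger than that of gradient descent, even if the method stores all past data.
- We show that a forgotten task can be relearned from polynomially fewer examples than it first required.
- We prove the same formula for any fixed number of random permutation tasks. With noisy features and large $p$, we show that the ratio $p/n$ of [1] becomes $p^k/n$ at degree $k$.

## 2 Analysis of Catastrophic Forgetting in a Wide Network

We first define the tasks and the learner and relate them to neural networks. We then solve a single-neuron baseline, state the main results, and sketch the proof. Complete proofs are in the appendices.

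### 2.1 Latent Space Model for a Stream of Nonlinear Tasks

Let $p\ge d$ and $\rho=d/p$. Let $W\in\mathbb R^{p\times d}$ be a uniformly random matrix with orthonormal columns. An example is given by

$$
z\sim\mathrm{Unif}(\mathbb S^{d-1}),\qquad x=Wz,\qquad y=g(z). \tag{2}
$$

The target $g$ is any function with $\|g\|_{L^2}\le1$, and it may depend on $d$. Write $g=\sum_k g_k$ for its expansion in spherical harmonics, and put $w_k=\|g_k\|_{L^2}^2$. The zero predictor has risk $\sum_kw_k$.

We draw $n$ examples once. Let $O_{-s},\dots,O_0,\dots,O_T$ be independent Haar-distributed $p\times p$ orthogonal matrices. Task $t$ has data $(O_tx_i,y_i)_{i\le n}$. We evaluate on task $0$, which has $s$ tasks before it and $T$ tasks after it.

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $\kappa(x^\top x')$ on $\mathbb S^{p-1}$. Starting from $f_{-s-1}=0$, training produces

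$$
f_t=\arg\min_{f\in\mathcal H}\|f-f_{t-1}\|_{\mathcal H}\quad\text{s.t.}\quad f(O_tx_i)=y_i\ \text{ for all } i\le n. \tag{3}
$$

Let $\Gamma=(z_i^\top z_j)_{i,j\le n}$ be the Gram matrix of the training set. The expected test risk on task $0$ is

$$
R(s,T)=\mathbb E\Big[\,\|f_T(O_0W\,\cdot)-g\|_{L^2}^2\ \Big|\ \Gamma\Big].
$$

**Assumption 2.1.** The function $\kappa(v)=\sum_{j\ge0}c_jv^j$ is fixed, with all $c_j>0$ and $\sum_jc_j=1$. For a fixed integer $L\ge1$ and a fixed $\delta>0$, we have $d^{L+\delta}\le n\le d^{L+1-\delta}$.

At this sample size, training on one task learns exactly the degrees $k\le L$ [11]. We write $w_*=\sum_{k>L}w_k$ for the part that is not learned.

### 2.2 Relation of the Model to Neural Networks

Consider a fully connected network in the neural tangent parameterization [7], with its initial output subtracted. Train it on each task by gradient descent on the square loss until convergence. As the width tends to infinity, its predictions follow (3), where $\kappa$ is the neural tangent kernel [8, 9, 10]. We take (3) as the definition of the wide network. In this limit, $\|f\|_{\mathcal H}$ is the smallest Euclidean distance that the weights must move to represent $f$.

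Assumption 2.1 holds at every fixed depth if the network has biases and a nonpolynomial activation such as ReLU. Indeed, $\kappa$ is then a nonpolynomial power series, with nonnegative coefficients, in the first-layer covariance $\sigma_w^2v+\sigma_b^2$. The normalization $\kappa(1)=1$ does not affect (3). Unlike in the linear model, $p$ is only the input dimension.

### 2.3 A Single-Neuron Baseline

Let $g(z)=\psi(\sqrt d\,\theta^\top z)$, where $\|\theta\|=1$ and $\psi$ is either Lipschitz or the sign function. Let $\psi_k$ be the coefficients of $\psi$ in the orthonormal Hermite basis, so that $w_k\to\psi_k^2$ as $d\to\infty$.

The smallest network for this target is $x\mapsto\psi(\sqrt d\,\beta^\top x)$. Start from $\beta=0$. Suppose that training changes $\beta$ only within the span of the current inputs, as gradient descent does. Suppose also that it solves each task, in the sense that $(O_tW)^\top\beta=\theta$ at the end of task $t$. Gradient flow does this, for example, if $\psi$ is smooth and $\psi'$ lies between two positive constants.

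**Proposition 2.2.** Fix $T$ and let $d/p\to\rho\in(0,1)$. As $d\to\infty$ and then $s\to\infty$, the expected risk of the single neuron on task $0$ tends to

$$
2\sum_{k\ge1}\psi_k^2\Big(1-(1-\rho)^{kT}\Big).
$$

### 2.4 Main Results

For $k\ge1$, define

$$
r_k=(1-\rho^k)^T,\qquad q_k=(1-\rho^k)^s,\qquad
\omega_k=\sum_{j=0}^k\binom kj\rho^j(1-\rho)^{k-j}\big(1-2\rho^k+\rho^{2k-j}\big)^T,
$$

$$
F_k(s,T)=2(1-r_k)-q_k(r_k-\omega_k). \tag{4}
$$

Since $r_k^2\le\omega_k\le r_k$, we always have $1-r_k\le F_k\le2(1-r_k)$.

**Theorem 2.3.** Under Assumption 2.1, there are numbers $\epsilon_d\to0$ and events $\mathcal E_d$, determined by $\Gamma$ and with probability tending to one, such that the following holds on $\mathcal E_d$. For every $p\ge d$, all $s,T\ge0$, and every target $g$,

$$
\Big|R(s,T)-\sum_{k=1}^Lw_kF_k(s,T)-\vartheta w_*\Big|\le\epsilon_d
$$

for some $\vartheta\in[1,2]$. One can take $\vartheta=1$ if $s+T\le\rho^{-(L+1)}$. Moreover, for $1\le k\le L$, the degree-$k$ component of the error has expected squared norm within $\epsilon_d$ of $w_kF_k(s,T)$.

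The kernel does not appear in (4). Letting $s\to\infty$ gives (1). At $T=1$, formula (1) equals $2\sum_{k=1}^Lw_k\rho^k$, which is twice the noise stability [18] of the centered, learned part of the target at correlation $d/p$. In the two-task setting of [1], formula (4) gives $F_k(0,1)=\rho^k+(2\rho^2-\rho^3)^k$.

To compare with Proposition 2.2, take $\rho=1/10$. In the wide network, degrees $1,2,3$ have half-lives of about $6.6$, $69$ and $693$ tasks. In the single neuron, the half-lives are about $6.6$, $3.3$ and $2.2$ tasks.

The gap also appears for linearly separable labels. Take $\psi=\mathrm{sign}$, for which $\sum_{j>k}\psi_j^2\sim(2/\pi)^{3/2}k^{-1/2}$ [18, Chapter 5]. Let $d$, $s$ and $L$ tend to infinity in that order, and write the limiting risk as $2-2\chi(T)$. Then

$$
\chi_{\rm neuron}(T)=\frac2\pi\arcsin\big((1-\rho)^T\big),\qquad
\chi_{\rm wide}(T)\sim\Big(\frac2\pi\Big)^{3/2}\sqrt{\frac{\log(1/\rho)}{\log T}}\quad(T\to\infty).
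$$

The single neuron forgets exponentially fast, and the wide network forgets at a logarithmic rate.

Because the wide network loses low degrees first, its errors are cheap to repair.

**Corollary 2.4.** Suppose that Assumption 2.1 holds, $w_*=0$, $1\le k<L$, and $T\rho^{k+1}\to0$. Retrain $f_T$ by (3) on $n'$ fresh examples of task $0$, where $d^{k+\delta}\le n'\le d^{k+1-\delta}$. Then its risk on task $0$ tends to zero in probability. Training from zero on the same examples leaves expected risk $\sum_{j>k}w_j+o(1)$.

Our second theorem limits what any continual learning method can add.

**Theorem 2.5.** Let $\kappa$ be as in Assumption 2.1, fix $k\ge1$, and let $g=g_k$ have unit norm. Let $f$ be any random element of $\mathcal H$, which may depend on $g$, $W$, all the data, and all the transformations. Then

$$
\mathbb E\,\frac1T\sum_{t=1}^T\|f(O_tW\,\cdot)-g\|_{L^2}^2\ \ge\ 1-\frac{1+C/d}{T\rho^k}-C\sqrt{\frac{\mathbb E\|f\|_{\mathcal H}^2}{T\,d^{k+1}}},
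$$

where $C$ depends only on $k$.

After $T$ such tasks, vanilla gradient descent has $\|f\|_{\mathcal H}^2=O(Td^k)$. If $k\le L$, its average risk is at most $T\rho^k+o(1)$ by Theorem 2.3. It therefore keeps the average risk below $\frac12+o(1)$ for $T\le\frac12\rho^{-k}$. By Theorem 2.5, every method with $\mathbb E\|f\|^2_{\mathcal H}=o(Td^{k+1})$ has average risk at least $\frac12-o(1)$ once $T\ge2\rho^{-k}$.

When $L=k$, this class includes joint training on all $nT$ examples with a fixed ridge penalty added to the sum of squared errors, since then $\mathbb E\|f\|_{\mathcal H}^2=O(nT)$. Some restriction on the norm is necessary. If $2d\le p$, the tasks have disjoint supports, and $\mathcal H$ can approximate all of them at once.

Finally, we treat permutations and feature noise.

**Theorem 2.6.** Suppose that Assumption 2.1 holds and that the $O_t$ are independent uniform permutation matrices. Fix $s$ and $T$, and let $d/p$ converge to a positive limit. Then, on $\mathcal E_d$,

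$$
R(s,T)=\sum_{k=1}^Lw_kF_k(s,T)+w_*+o(1).
$$

**Theorem 2.7.** Suppose that Assumption 2.1 holds, $w_*=0$, and $p\ge n^3$. Fix $\nu\in(0,1)$. Replace the training and test inputs in (2) by $x=\sqrt{1-\nu}\,Wz+\sqrt\nu\,u$, where each $u$ is an independent uniform unit vector orthogonal to the range of $W$. In the definition of $R$, condition also on the Gram matrix of the training noise. Then, with probability tending to one and uniformly in $T$,

$$
R(0,T)=\sum_{k=1}^Lw_k\Big(1-e^{-\gamma_knT/p^k}\Big)^2+o(1),\qquad
\gamma_k=\frac{k!\,c_k\big(1-(1-\nu)^k\big)}{1-\sum_{j\le L}c_j(1-\nu)^j}.
$$

With noise, degree $k$ thus survives for about $p^k/n$ tasks, and the architecture enters only through the constant $\gamma_k$.

### 2.5 Proof Sketch of Theorem 2.3

Training on task $t$ acts as $f_t=(I-P_t)f_{t-1}+O_th$. Here $P_t$ projects onto the span of the task's kernel features, and $h$ interpolates the untransformed data. The proof has three steps.

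First, we identify what one task overwrites. The degree-$k$ harmonics on $\mathbb R^p$ form a space of dimension about $p^k/k!$. On this space, for $k\le L$, the operator $P_t$ is close to the projection onto the harmonic polynomials in the task's $d$ latent coordinates. These have dimension about $d^k/k!$ whatever the kernel is. By Schur's lemma, a random task removes on average a fraction $\rho^k$ of every degree-$k$ function.

Second, we show that the errors in this approximation do not accumulate. After averaging, the error that one task makes in the second moment of $f_t$ is at most $o(1)\,\mathbb EP_t$ in the semidefinite order. The contributions of $\mathbb EP_t$ from all tasks telescope to at most the identity. The total error is therefore $o(1)$ for every $T$.

Third, we compute how much of the old signal lies in its original subspace after $T$ tasks. This is $\omega_k$. We use a martingale bound when $\rho\to0$ and asymptotic freeness otherwise.

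## 3 Discussion

Goldfarb and Hand [1] attribute the benefit of overparameterization to the near orthogonality of the tasks. Our results show how a wide network strengthens this effect. Task subspaces with overlap $\rho$ in input space have overlap $\rho^k$ in the space of degree-$k$ features. The wide network stores the degree-$k$ part of a target in that space, and Theorem 2.5 shows that vanilla gradient descent already uses a constant fraction of its capacity. Low-dimensional structure is essential. If $d=p$, one task erases every nonconstant component that was learned, even at infinite width.

Most exact results on forgetting concern linear models. The view of sequential training as a product of projections is developed in [12]. Closed forms are known for isotropic Gaussian features [13] and for two partially rotated tasks [3]. For wide networks, [8, 9] introduced the recursion (3), and [9, 17] express forgetting through kernel matrices between tasks. A statistical mechanics theory that includes permuted benchmarks is given in [14]. Taheri, Ghosh and Mazumdar [15] prove upper bounds at finite width for quadratic networks on polylogarithmically many XOR tasks.

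The closest work is that of Karakida and Akaho [10]. Using the replica method, they derive a recursion over kernel eigenmodes for many tasks that share one input distribution and one target. In our setting the input subspace moves from task to task, which is what produces the rates $\rho^k$. Our single-task estimates build on the decomposition of the kernel matrix due to Ghorbani, Mei, Misiakiewicz and Montanari [11]. They showed that kernel methods learn low degrees first, and Theorem 2.3 shows that they also forget them first. Cheap relearning, often called savings, has been observed in experiments (for example in [25]), and Corollary 2.4 gives a mechanism for it.

Our analysis has several limits. It concerns the square loss, expected risk, large $d$, and infinite width without feature learning. The comparison with a single neuron changes both the width and the training regime, and experiments suggest that the regime matters [16]. For permutations we treat only a fixed number of tasks, although this covers every lifetime $\rho^{-k}$ when $\rho$ is fixed. For noisy features we require $p\ge n^3$. A natural next step is to find how the retention factor passes from $(1-\rho)^k$ to $1-\rho^k$ as width grows and feature learning weakens.

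## Appendix A. Notation and an Equivalent Model

Limits are taken as $d\to\infty$. Unless stated otherwise, constants and $o(1)$ terms are uniform in $p$, $s$, $T$, $g$ and in $\Gamma\in\mathcal E_d$. For operators, $\|\cdot\|$ and $o(1)$ refer to the operator norm, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. We write $X=X'\pm Z$ for $-Z\preceq X-X'\preceq Z$.

**Spherical harmonics.** We use the following standard facts [19]. The degree-$k$ harmonics on $\mathbb S^{p-1}$ have dimension $N_k(p)$. This number increases with $k$, and it equals $(1+O(1/p))p^k/k!$ for fixed $k$. The spaces of different degrees are irreducible, pairwise inequivalent representations of the orthogonal group. An $L^2$-orthonormal basis satisfies $\sum_\phi\phi(x)\phi(x')=N_k(p)G_k^p(x^\top x')$, where

$$
G_k^p(v)=\mathbb E\big(v+\mathrm i\sqrt{1-v^2}\,v'\big)^k \tag{5}
$$

and $v'$ is a coordinate of a uniform point on $\mathbb S^{p-2}$. A positive semidefinite dot-product kernel has nonnegative coefficients in the basis $(G_k^p)_k$.

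Write $\kappa=\sum_kb_k^pG_k^p$. Let $\Pi_k$ be the orthogonal projection of $\mathcal H$ onto degree $k$. Its range has reproducing kernel $b_k^pG_k^p$, and on this range $\|f\|_{\mathcal H}^2=N_k(p)\|f\|_{L^2}^2/b_k^p$. Put $\Pi_*=\sum_{k>L}\Pi_k$ and $c_*=\sum_{k>L}c_k$. We call $\Pi_0,\dots,\Pi_L,\Pi_*$ the *blocks*.

For a homogeneous harmonic polynomial $\phi$ of degree $k$ on $\mathbb R^d$, put $\tilde\phi(x)=\phi(W^\top x)$. This is a degree-$k$ harmonic on $\mathbb R^p$. Let $Q_k\preceq\Pi_k$ project onto the space of all such $\tilde\phi$.

Let $D:\mathcal H\to L^2(\mathbb S^{d-1})$ be the restriction $Df=f(W\cdot)$. It satisfies $\|D\|_F^2=\kappa(1)=1$. Let $J_k$ project $L^2(\mathbb S^{d-1})$ onto degree $k$. Finally, write $G_k^p=\sum_{j\le k}e_{kj}G_j^d$. The weights $e_{kj}$ are nonnegative and sum to one.

**Lemma A.1.**

(a) $\sum_k|b_k^p-c_k|=o(1)$.

(b) For fixed $k$, there is $a_k=c_k+o(1)$ such that $\|\tilde\phi\|_{\mathcal H}^2=N_k(d)\|\phi\|_{L^2}^2/a_k$. The range of $Q_k$ has reproducing kernel $a_kG_k^d(z^\top z')$ at $(Wz,Wz')$.

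(c) For fixed $j$, we have $\sup_{k>j}e_{kj}=O(1/d)$.

*Proof.* (a) The monomial $v^j$ is a convex combination of $G_0^p,\dots,G_j^p$. By (5), the coefficients of $G_j^p$ tend to those of $v^j$, so the weight on $G_j^p$ tends to one. Hence $\liminf b_j^p\ge c_j$. Both sequences sum to one, which gives (a).

(b) Compare Gaussian integrals of $\phi^2$ in dimensions $d$ and $p$. This gives $\|\tilde\phi\|_{L^2}^2=\|\phi\|_{L^2}^2\prod_{i<k}\frac{d+2i}{p+2i}$. Multiply by $N_k(p)/b_k^p$ and apply (a). The formula for the kernel follows by summing over an orthonormal basis.

(c) By parity, $e_{j+1,j}=0$. For $k\ge j+2$, the base of the power in (5) has modulus at most one, so $|G_k^p(v)|\le\mathbb E(v^2+v'^2)^{(j+2)/2}$. Let $v$ be a coordinate of a uniform point on $\mathbb S^{d-1}$. Then $\mathbb E\,G_k^p(v)^2=O(d^{-j-2})$ and $\mathbb E\,G_j^d(v)^2=1/N_j(d)$. By Cauchy–Schwarz, $e_{kj}=N_j(d)\,\mathbb E[G_k^p(v)G_j^d(v)]=O(1/d)$. ∎

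For $k\le L$, the lemma gives

$$
(DQ_k)^*DQ_k=\frac{a_k}{N_k(d)}Q_k,\qquad \|D(\Pi_k-Q_k)\|_F^2=b_k^p-a_k=o(1). \tag{6}
$$

The operator $DD^*$ has eigenvalue $b_j^d/N_j(d)$ on degree $j$. Together with (c), this gives

$$
\|J_{\le L}D\Pi_*\|_F^2=\sum_{k>L}b_k^p\sum_{j\le L}e_{kj}=o(1),\qquad \|J_{>L}D\|^2\le\frac1{N_{L+1}(d)}=o(1/n). \tag{7}
$$

**An equivalent model.** The kernel is rotation invariant, so we may replace each $O_t$ by $O_0^\top O_t$ and take $O_0=I$. Given $\Gamma$, the latent points are a fixed configuration rotated by a Haar matrix $\Omega\in O(d)$. The matrix $W\Omega$ is uniform and independent of $\Omega$. We may therefore regard the $z_i$ as fixed, condition on $W$, and replace $g$ by the random target $g(\Omega\,\cdot)$. We keep the name $g$ for this target. It satisfies

$$
\mathbb E\,g_j(z)g_l(z')=\mathbf 1\{j=l\}\,w_jG_j^d(z^\top z'). \tag{8}
$$

The error is linear in $g$, so by (8) the risk is additive over degrees. It therefore suffices to treat a unit-norm target whose degrees lie in one block.

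**The recursion.** Let $Sf=(f(x_i))_{i\le n}$, $K=SS^*$, and $P=S^*K^{-1}S$. Orthogonal matrices act isometrically on $\mathcal H$ by $(Of)(x)=f(O^\top x)$. Put $P_t=O_tPO_t^*$. Then (3) becomes

$$
f_t=(I-P_t)f_{t-1}+O_th^\circ,\qquad h^\circ=S^*K^{-1}y. \tag{9}
$$

Write $M_t=(I-P_T)\cdots(I-P_{t+1})$, with $M_T=I$.

By Schur's lemma, every self-adjoint operator $A$ of finite rank satisfies

$$
\mathbb E\,OAO^*=\sum_l\frac{\operatorname{tr}(\Pi_lA)}{N_l(p)}\,\Pi_l \tag{10}
$$

for Haar $O$. In particular, $\Lambda:=\mathbb EP_1=\sum_l\lambda_l\Pi_l$, where $\lambda_l=\operatorname{tr}(P\Pi_l)/N_l(p)$.

Define $\Phi(A)=\mathbb E\,(I-P_1)A(I-P_1)$. This map preserves the semidefinite order and does not increase the operator norm. Since $\Phi(I)=I-\Lambda$,

$$
\sum_{j<t}\Phi^j(\Lambda)=I-\Phi^t(I)\preceq I\qquad\text{for every }t. \tag{11}
$$

## Appendix B. Supporting Lemmas

Let $\Gamma_j=(G_j^d(z_i^\top z_l))_{i,l\le n}$, so that $K=\sum_jb_j^d\Gamma_j$. Let $Y$ be the matrix whose $i$th row lists the values at $z_i$ of an orthonormal basis of the harmonics of degree at most $L$.

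**Lemma B.1.** There is an event $\mathcal E_d$, determined by $\Gamma$ and with probability tending to one, on which $Y^\top Y\succeq\frac n2I$ and $\sup_{j>L}\|\Gamma_j-I\|=o(1)$.

*Proof.* The rows of $Y$ are independent and isotropic, with squared norm $O(d^L)$. The matrix Chernoff bound [20] gives the first claim.

Proposition 3 of [11] implies that $\mathbb E\|\Gamma_j-I\|\to0$ when $j$ is fixed and $n\le d^{j-\delta}$. This covers $L<j<2L+2$. For larger $j$, use $N_j(d)\ge\binom{d+j-2}j$ and the telescoping identity $\sum_{j\ge l}\binom{a+j}j^{-1}=\frac{a+l}{a-1}\binom{a+l}l^{-1}$. They give

$$
\sum_{j\ge2L+2}\mathbb E\|\Gamma_j-I\|_F^2\le\sum_{j\ge2L+2}\frac{n^2}{N_j(d)}=O\Big(\frac{n^2}{d^{2L+2}}\Big)=o(1).
$$

Both properties are invariant under rotations of the sample, so they depend only on $\Gamma$. ∎

From now on we work on $\mathcal E_d$. There, $I\preceq CK$ and $\Gamma_j\preceq CK$ for all $j$. All but $O(d^L)$ eigenvalues of $K$ are at most $2$, so $\operatorname{tr}K^{-1}\ge n/3$ for large $d$.

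**Lemma B.2.**

(a) For $k\le L$, we have $\|P\Pi_k-Q_k\|=o(1)$ and $\|P\Pi_k-Q_k\|_F^2=o(N_k(d))$. Consequently $\lambda_k=(1+o(1))\rho^k$, and $P$ commutes with each block up to $o(1)$.

(b) If $\Pi$ is the block containing degree $l$, then $\|(I-\Pi)P\Pi_l\|_F^2\le o(1)\operatorname{tr}(P\Pi_l)$, uniformly in $l\ge0$.

*Proof.* (a) Let $\phi$ be a unit-norm harmonic of degree $k$ on $\mathbb S^{d-1}$, with coefficient vector $\hat\phi$. Put $\alpha=Y(Y^\top Y)^{-1}\hat\phi$. Then $Y^\top\alpha=\hat\phi$ and $\|\alpha\|^2\le2/n$. Hence

$$
\langle S^*\alpha,\tilde\phi\rangle=1,\qquad \|S^*\alpha\|^2=\alpha^\top K\alpha\le\frac{b_k^d}{N_k(d)}+\frac4n .
$$

The vector $S^*\alpha$ lies in the range of $P$. By Lemma A.1,

$$
\|P\tilde\phi\|^2\ge\frac1{\alpha^\top K\alpha}\ge(1-o(1))\|\tilde\phi\|^2 .
$$

This holds uniformly in $\phi$, so $\|(I-P)Q_k\|=o(1)$.

On the latent sphere, the kernel of $\Pi_k-Q_k$ is a positive semidefinite dot-product kernel with diagonal value $b_k^p-a_k=o(1)$. So $S(\Pi_k-Q_k)S^*$ is a nonnegative combination of the $\Gamma_j$ with total weight $o(1)$. It is therefore at most $o(1)K$, which means that $\|P(\Pi_k-Q_k)\|=o(1)$.

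Together these bounds give $\|P\Pi_k-Q_k\|=o(1)$. The operator $P\Pi_k-Q_k$ has rank $O(d^k)$, because $S\Pi_k$ factors through the polynomials of degree at most $k$ in $z$. This gives the Hilbert–Schmidt bound. It follows that $\operatorname{tr}(P\Pi_k)=\|P\Pi_k\|_F^2=(1+o(1))N_k(d)$.

(b) For $l\le L$, the claim follows from (a), since $(I-\Pi_l)Q_l=0$. For $l>L$, we have $S\Pi_lS^*=b_l^p\sum_je_{lj}\Gamma_j\preceq Cb_l^pK$. Therefore

$$
\|(I-\Pi_*)P\Pi_l\|_F^2\le\|(I-\Pi_*)P\|_F^2\,\|P\Pi_l\|^2\le Cd^Lb_l^p .
$$

By Lemma A.1(c), $\sum_{j>L}e_{lj}=1-o(1)$ uniformly in $l>L$. So $\operatorname{tr}(P\Pi_l)=\operatorname{tr}(K^{-1}S\Pi_lS^*)\ge b_l^pn/4$ for large $d$. The claim follows from $d^L=o(n)$. ∎

For $\lambda,\lambda'\in(0,1]$, summing a geometric series gives

$$
|(1-\lambda)^t-(1-\lambda')^t|\le\frac{|\lambda-\lambda'|}{\max(\lambda,\lambda')}. \tag{12}
$$

Thus $(1-\lambda_k)^t=(1-\rho^k)^t+o(1)$ uniformly in $t$, for $k\le L$.

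In the next two lemmas, $g$ has unit norm and its degrees lie in one block $\Pi\ne\Pi_0$. We write $c$ for the corresponding constant $c_k$ or $c_*$, and $\mathbf 1\in\mathcal H$ for the constant function. Define

$$
m=\frac{\langle h^\circ,\mathbf 1\rangle}{\langle P\mathbf 1,\mathbf 1\rangle},\qquad h=h^\circ-mP\mathbf 1,\qquad H=\mathbb E\,hh^*,\qquad \bar H=\mathbb E\,OHO^*,\qquad V_t=\sum_{j<t}\Phi^j(\bar H).
$$

By construction, $\Pi_0h=0$. Equivalently, $h=S^*\alpha$ with $\sum_i\alpha_i=0$.

**Lemma B.3.** We have $\mathbb E\,hh^*=\mathbb E\,h^\circ h^{\circ*}+o(1)$ and $cH=P\Pi P\pm o(1)P$. Replacing $h^\circ$ by $h$ in (9) changes $f_T$ by $o(1)$ in mean square $\mathcal H$-norm.

*Proof.* If $\Pi=\Pi_k$, then $\mathbb Eyy^\top=\Gamma_k$ by (8), and $S\Pi_kS^*=c_k\Gamma_k\pm o(1)K$. If $\Pi=\Pi_*$, then $\mathbb Eyy^\top=I+o(1)$, and $S\Pi_*S^*=c_*I\pm o(1)K$ by Lemma A.1. In both cases, conjugating by $S^*K^{-1}$ gives

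$$
c\,\mathbb E\,h^\circ h^{\circ*}=P\Pi P\pm o(1)P.
$$

The norm $\|\mathbf 1\|_{\mathcal H}$ is bounded above and below, and $P\mathbf 1=\mathbf 1+o(1)$ by Lemma B.2. Since $\Pi\mathbf 1=0$, we get $\mathbb Em^2=o(1)$. The first two claims follow, because $h$ lies in the range of $P$.

The difference $\Delta_t$ between the two solutions of (9) satisfies $\Delta_t-m\mathbf 1=(I-P_t)(\Delta_{t-1}-m\mathbf 1)$. Hence $\|\Delta_t\|\le2|m|\,\|\mathbf 1\|$ for all $t$. ∎

**Lemma B.4.** Uniformly in $t\ge0$,

$$
\Phi^t(\Pi)+cV_t=\Pi+o(1),\qquad\text{and}\qquad \Phi^t(\Pi_k)=(1-\rho^k)^t\,\Pi_k+o(1)\quad\text{for }1\le k\le L .
$$

*Proof.* We have $\operatorname{tr}(\Pi_lP\Pi P)=\|\Pi P\Pi_l\|_F^2$. So (10) and Lemma B.2(b) give $\mathbb E\,P_1\Pi P_1=\Lambda\Pi\pm o(1)\Lambda$. With Lemma B.3, this yields

$$
\Phi(\Pi)=\Pi-\Lambda\Pi\pm o(1)\Lambda,\qquad c\bar H=\Lambda\Pi\pm o(1)\Lambda. \tag{13}
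$$

Now use the telescoping identities

$$
\Phi^t(\Pi)+cV_t-\Pi=\sum_{j<t}\Phi^j\big(\Phi(\Pi)+c\bar H-\Pi\big),
$$

$$
\Phi^t(\Pi_k)-(1-\lambda_k)^t\Pi_k=\sum_{j<t}(1-\lambda_k)^{t-1-j}\,\Phi^j\big(\Phi(\Pi_k)-(1-\lambda_k)\Pi_k\big).
$$

By (13), each argument of $\Phi^j$ lies between $-o(1)\Lambda$ and $o(1)\Lambda$. Apply (11) and (12). ∎

The next lemma holds for arbitrary training inputs, and for any operator $D$ with $\|D\|_F\le1$.

**Lemma B.5.** For every $\eta>0$,

$$
\mathbb E\big\|D\big(M_0-(1-\lambda_k)^TI\big)Q_k\big\|_F^2\le\eta^2+\frac{\mathbb P(\|P_1Q_k\|>\eta)}{\lambda_k}.
$$

*Proof.* We have

$$
\big(M_0-(1-\lambda_k)^TI\big)Q_k=\sum_{t=1}^T(1-\lambda_k)^{t-1}M_t(\lambda_kI-P_t)Q_k .
$$

The $t$th term depends on $O_t,\dots,O_T$ and has mean zero given $O_{t+1},\dots,O_T$. The terms are therefore orthogonal. Bounding each variance by a second moment, the left side of the lemma is at most

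$$
\sum_{t=1}^T(1-\lambda_k)^{2t-2}\,\mathbb E\big[\|DM_tP_t\|_F^2\,\|P_tQ_k\|^2\big].
$$

The quantities $\|DM_tP_t\|_F^2=\|DM_t\|_F^2-\|DM_{t-1}\|_F^2$ sum to at most one. Split each expectation according to whether $\|P_tQ_k\|\le\eta$, and sum the geometric series on the complementary event. ∎

We identify degree-$k$ harmonics with traceless symmetric $k$-tensors. Then $O$ acts as $O^{\otimes k}$. By irreducibility, the inner product of $\mathcal H$ on this space is a multiple of the Euclidean one.

**Lemma B.6.** Fix $k\ge1$. Let $A$ be a fixed word in $Q_k$ and the $O_t^{\pm1}$ that contains $Q_k$. Let $A'$ be the $p\times p$ matrix obtained by replacing each $Q_k$ with $WW^\top$. Then, for all orthogonal matrices $O_t$,

$$
\frac{\operatorname{tr}A}{N_k(d)}=\Big(\frac{\operatorname{tr}A'}{d}\Big)^k+O(1/d).
$$

*Proof.* On symmetric tensors, $(WW^\top)^{\otimes k}-Q_k$ is a projection of rank $O(d^{k-2})$. Up to an error of that order, $\operatorname{tr}A$ is thus the trace of $A'^{\otimes k}$ on symmetric tensors. This trace equals

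$$
\frac1{k!}\sum_{\sigma\in S_k}\ \prod_{\text{cycles of }\sigma}\operatorname{tr}\big(A'^{\,\text{cycle length}}\big).
$$

The matrix $A'$ is a contraction of rank at most $d$. So each $\sigma$ other than the identity contributes $O(d^{k-1})$. ∎

**Lemma B.7.** For $1\le k\le L$, we have $\hat\omega_k:=c_k^{-1}\,\mathbb E\|DM_0Q_k\|_F^2=\omega_k+o(1)$.

*Proof.* By passing to subsequences, it suffices to treat three cases.

*Case 1: $\rho\to0$.* Lemma B.2 and the tensor description give $\|P_1Q_k\|\le\|W^\top O_1W\|^k+\epsilon$, with a deterministic $\epsilon=o(1)$.

Let $Z$ be a standard Gaussian $p\times d$ matrix, with polar factor $U$. Then $U$ has the law of $O_1W$. Also $\mathbb E[Z\mid U]=aU$ with $a\ge\mathbb E\sigma_{\min}(Z)\ge\sqrt p-\sqrt d$ [23]. Jensen's inequality and the standard bound on the norm of a Gaussian matrix give

$$
\mathbb E\|W^\top O_1W\|^j\le a^{-j}\,\mathbb E\|W^\top Z\|^j\le C_j\rho^{j/2}.
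$$

Take $\eta=\rho^{1/4}+\epsilon$ and $j=4k+4$. Then $\mathbb P(\|P_1Q_k\|>\eta)=O(\rho^{k+1})=o(\lambda_k)$. Lemma B.5 and (6) give $\hat\omega_k=r_k^2+o(1)$. The definition of $\omega_k$ gives $\omega_k=r_k^2+O(\rho)$.

*Case 2: $\rho$ has a positive limit and $T\to\infty$.* Since $Q_k\preceq\Pi_k$, Lemma B.4 gives $0\le\hat\omega_k\le r_k+o(1)$. Also $0\le\omega_k\le r_k$, and $r_k\to0$.

*Case 3: $\rho$ has a positive limit and $T$ is fixed.* By Lemma B.2, we may replace each $P_t$ in $M_0Q_k$ by $O_tQ_kO_t^*$. Put $\pi_t=O_tWW^\top O_t^\top$. For $\mathcal A\subseteq\{1,\dots,T\}$, let $\pi_{\mathcal A}$ be the product of the $\pi_t$ with $t\in\mathcal A$, in decreasing order of $t$. By (6) and Lemma B.6,

$$
\hat\omega_k=\sum_{\mathcal A,\mathcal B}(-1)^{|\mathcal A|+|\mathcal B|}\,\mathbb E\Big(\frac1d\operatorname{tr}\big(\pi_0\pi_{\mathcal A}\pi_0\pi_{\mathcal B}^\top\big)\Big)^k+o(1).
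$$

Independent Haar-rotated projections are asymptotically free in probability [21]. Let $\tau$ denote the limiting normalized trace. Removing the largest index repeatedly gives $\tau(\pi_{\mathcal A})=\rho^{|\mathcal A|}$ and $\tau(\pi_{\mathcal A}\pi_{\mathcal B}^\top)=\rho^{|\mathcal A\cup\mathcal B|}$. Freeness of $\pi_0$ from the other projections then gives

$$
\rho^{-1}\tau\big(\pi_0\pi_{\mathcal A}\pi_0\pi_{\mathcal B}^\top\big)=\rho\cdot\rho^{|\mathcal A\cup\mathcal B|}+(1-\rho)\rho^{|\mathcal A|+|\mathcal B|}.
$$

Expand the $k$th power by the binomial theorem. In the term with $j$ copies of the first summand, the sum over $(\mathcal A,\mathcal B)$ factorizes over $t$. An index contributes $1$ if it lies in neither set, $-\rho^k$ for each of the two ways of lying in exactly one, and $\rho^{2k-j}$ if it lies in both. The total is $\omega_k$. ∎

## Appendix C. Proof of Theorem 2.3 and Corollary 2.4

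*Proof of Theorem 2.3.* By Appendix A, it suffices to treat a unit-norm target in each block.

**Constant target.** If $g=1$, then $f_t-\mathbf 1=(I-P_t)(f_{t-1}-\mathbf 1)$. After the first task, this has norm $\|(I-P)\mathbf 1\|=o(1)$, and the norm never increases. So the risk is $o(1)$.

**Decomposition of the risk.** For the other blocks, Lemma B.3 lets us use $h$ in (9). Then $f_T=\xi_1+\xi_2+\xi_3$, where

$$
\xi_1=M_0h,\qquad \xi_2=\sum_{t=1}^TM_tO_th,\qquad \xi_3=\sum_{t=-s}^{-1}M_tO_th .
$$

For $t\ne0$, the vector $O_th$ has conditional mean $\Pi_0h=0$, given the target and all later transformations. So $M_tO_th$ is uncorrelated with $g$ and with every term of larger index.

The only cross term left is $\mathbb E\langle D\xi_1,D\xi_2\rangle$. Let $\Xi$ be an orthogonal map of $\mathbb R^p$ that acts as the identity on the orthogonal complement of the range of $W$. Replacing $O_t$ by $\Xi O_t$ for all $t\ge1$ preserves their joint law. It sends $\xi_1$ to $\Xi M_0\Xi^*h$ and $\xi_2$ to $\Xi\xi_2$. Since $\Xi$ commutes with $D^*D$,

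$$
\mathbb E\langle D\xi_1,D\xi_2\rangle=\mathbb E\langle DM_0\Xi^*h,D\xi_2\rangle .
$$

Average over $\Xi$. Every kernel feature $\kappa(x_i^\top\cdot)$ has the same average, and $\sum_i\alpha_i=0$. So $\Xi^*h$ averages to zero, and this cross term vanishes too. We obtain

$$
R(s,T)=1-2\,\mathbb E\langle D\xi_1,g\rangle+\operatorname{tr}(D\Sigma D^*)+o(1), \tag{14}
$$

where

$$
\Sigma=\sum_{i=1}^3\mathbb E\,\xi_i\xi_i^*=\Phi^T\big(H+(I-P)V_s(I-P)\big)+V_T .
$$

Because $\|D\|_F=1$, an $o(1)$ change of $\Sigma$ in operator norm changes (14) by $o(1)$.

Lemma B.4 gives $cV_s\preceq\Pi+o(1)$. Since $P$ commutes with $\Pi$ up to $o(1)$, Lemma B.3 gives

$$
c\big(H+(I-P)V_s(I-P)\big)\preceq\Pi+o(1).
$$

Applying Lemma B.4 again, we find that

$$
c\Sigma\preceq\Pi+o(1). \tag{15}
$$

By (6) and (7), the error therefore has expected squared norm $o(1)$ outside the degrees of the target's block. Once the risk of each block is known, this gives the last assertion of the theorem.

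**Target of degree $k$, with $1\le k\le L$.** Here $h^\circ=P\tilde g$, $D\tilde g=g$, and $\mathbb E\,\tilde g\tilde g^*=Q_k/a_k$. We have $\mathbb EM_0=(I-\Lambda)^T$, and

$$
\mathbb E\|D(I-\Lambda)^T(I-P)\tilde g\|^2\le\|(I-P)Q_k\|^2/a_k=o(1).
$$

Hence $\mathbb E\langle D\xi_1,g\rangle=r_k+o(1)$. Lemmas B.2–B.4 give

$$
c_k\big(H+(I-P)V_s(I-P)\big)=(1-q_k)\Pi_k+q_kQ_k+o(1).
$$

Since $c_kV_T=(1-r_k)\Pi_k+o(1)$, it follows that

$$
c_k\Sigma=(1-q_kr_k)\Pi_k+q_k\Phi^T(Q_k)+o(1).
$$

By Lemma B.7, $\operatorname{tr}(D\Sigma D^*)=1-q_kr_k+q_k\omega_k+o(1)$. Substituting into (14) gives $R(s,T)=F_k(s,T)+o(1)$.

**Target of degree greater than $L$.** By (7) and (15), $\mathbb E\|J_{\le L}D\xi_1\|^2=o(1)$. Also $\mathbb E\|\xi_1\|^2\le\operatorname{tr}H=O(n)$, so (7) gives $\mathbb E\|J_{>L}D\xi_1\|^2=o(1)$. Thus $R(s,T)=1+\operatorname{tr}(D\Sigma D^*)+o(1)$. By (15), the trace lies between $0$ and $1+o(1)$.

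Finally, $\lambda_l\le n/N_{L+1}(p)$ for $l>L$. So (11) and (13) give

$$
\|c_*V_t\|\le\frac{tn}{N_{L+1}(p)}+o(1).
$$

This is $o(1)$ for $t\le\rho^{-(L+1)}$. If $s+T\le\rho^{-(L+1)}$, then $\xi_2$ and $\xi_3$ also contribute $o(1)$, and $R(s,T)=1+o(1)$.

Adding the blocks with weights $w_0,\dots,w_L,w_*$ completes the proof. ∎

*Proof of Corollary 2.4.* By Theorem 2.3, the residual $g-f_T(O_0W\cdot)$ has bounded expected squared norm. Its part of degree greater than $k$ has expected squared norm at most $2T\rho^{k+1}+o(1)$. Retraining adds the minimum-norm interpolant of this residual on an independent sample. Apply Theorem 2.3 to the rescaled residual, with $L=k$ and $s=T=0$, and note that $F_j(0,0)=0$. The same application to $g$ gives the second claim. ∎

## Appendix D. Proofs of the Remaining Results

### D.1 Proof of Proposition 2.2

Put $U_t=O_tW$ and $\pi_t=U_tU_t^\top$. The assumptions on training give $\beta_t=(I-\pi_t)\beta_{t-1}+U_t\theta$. Given all the $\pi_t$, the vectors $U_t\theta$ are independent and centered, with covariances $\pi_t/d$. By induction, the conditional covariance of $\beta_T$ is $(I-BB^\top)/d$, where $B=(I-\pi_T)\cdots(I-\pi_{-s})$.

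Let $\hat\theta=U_0^\top\beta_T$. Using $\mathbb E\pi_t=\rho I$, we obtain

$$
\mathbb E\,\theta^\top\hat\theta=(1-\rho)^T,\qquad \mathbb E\|\hat\theta\|^2=1-\frac1d\,\mathbb E\|\pi_0B\|_F^2\in\big[1-(1-\rho)^s,\ 1\big].
$$

For fixed $s$ and $T$, both $\theta^\top\hat\theta$ and $\|\hat\theta\|^2$ are bounded, $O(1)$-Lipschitz functions of the frames $U_t$. Since $d<p$, the frames can be generated from $SO(p)$. Both quantities therefore concentrate at their means [24, Chapter 5].

Hence, in the stated order of limits, $(\sqrt d\,\theta^\top z,\sqrt d\,\hat\theta^\top z)$ converges to a pair of standard Gaussians with correlation $(1-\rho)^T$. The squared loss is uniformly integrable and almost everywhere continuous. Mehler's formula gives the result. ∎

### D.2 Proof of Theorem 2.5

Condition on the ranges of the matrices $O_tW$, and choose an orthonormal frame $U_t$ for each. Then $O_tW=U_t\Omega_t$, where the $\Omega_t\in O(d)$ are independent Haar matrices.

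Let $\mathcal V$ be the direct sum of $T$ copies of the degree-$k$ harmonics on $\mathbb S^{d-1}$. Define $\zeta\in\mathcal V$ and $A:\mathcal H\to\mathcal V$ by

$$
\zeta=T^{-1/2}\big(g(\Omega_t^\top\cdot)\big)_{t\le T},\qquad Af=T^{-1/2}\big(J_kf(U_t\,\cdot)\big)_{t\le T}.
$$

The average risk of $f$ is at least $\|Af-\zeta\|^2$. By independence and Schur's lemma, $\mathbb E\,\zeta\zeta^*=I/(TN_k(d))$. The map $A$ vanishes on degrees below $k$. By Lemma A.1(c),

$$
\|A\Pi_{>k}\|_F^2=\sum_{l>k}b_l^pe_{lk}\le C/d .
$$

Let $B$ project $\mathcal V$ onto the orthogonal complement of the range of $A\Pi_k$. Neither $A$ nor $B$ depends on the $\Omega_t$. For every $f\in\mathcal H$,

$$
\|Af-\zeta\|^2\ge\|BA\Pi_{>k}f-B\zeta\|^2\ge\|B\zeta\|^2-2\|f\|_{\mathcal H}\,\|\Pi_{>k}A^*B\zeta\| .
$$

The range of $A\Pi_k$ has dimension at most $N_k(p)$. Hence

$$
\mathbb E\|B\zeta\|^2\ge1-\frac{N_k(p)}{TN_k(d)},\qquad \mathbb E\|\Pi_{>k}A^*B\zeta\|^2\le\frac{C}{d\,TN_k(d)} .
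$$

Take expectations and apply Cauchy–Schwarz. ∎

We also justify the norm bound for gradient descent quoted after the theorem. The two terms on the right side of (9) are orthogonal. So each task adds at most $\|h^\circ\|^2\le\|\tilde g\|^2=N_k(d)/a_k$ to $\|f_t\|_{\mathcal H}^2$.

### D.3 Proof of Theorem 2.6

The equivalent model of Appendix A remains valid, since $W$ is uniform. Lemmas B.1–B.3 do not use the distribution of the $O_t$. We compute the risk for arbitrary orthogonal $O_t$, starting from $f_T=\sum_{t=-s}^TM_tO_th^\circ$. The argument for a constant target is unchanged.

For a target of degree greater than $L$, Lemma B.3 gives

$$
\mathbb E_g\|DM_tO_th^\circ\|^2=c_*^{-1}\|DM_tO_tP\Pi_*\|_F^2+o(1).
$$

The number of factors is fixed, so $M_tO_tP\Pi_*=\Pi_*M_tO_tP+o(1)$. The operator $M_tO_tP$ is a contraction of rank at most $n$. By (7), the display is $o(1)$, and the risk is $1+o(1)$.

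For a target of degree $1\le k\le L$, let $M_t'$ be $M_t$ with each $P_j$ replaced by $O_jQ_kO_j^*$. By Lemma B.2 and (6), the risk is

$$
\frac1{N_k(d)}\Big\|Q_k\Big(\sum_{t=-s}^TM_t'O_t-I\Big)Q_k\Big\|_F^2+o(1).
$$

By Lemma B.6, this is, up to $o(1)$, a fixed polynomial in the bounded quantities $d^{-1}\operatorname{tr}A'$. Here $A'$ ranges over finitely many words in $WW^\top$ and the $O_t^{\pm1}$.

For independent uniform permutations, the normalized trace of each nontrivial reduced word tends to zero in probability [22]. The same is true for independent Haar matrices [21]. In both cases the independent Haar-rotated projection $WW^\top$ is asymptotically free from the family [21]. So the traces have the same limits in the two ensembles, and Theorem 2.3 identifies the risk as $F_k(s,T)+o(1)$. ∎

### D.4 Proof of Theorem 2.7

Add to $\mathcal E_d$ the event that $|u_i^\top u_j|\le p^{-2/5}$ for all $i\ne j$. Its probability tends to one, and $np^{-2/5}=o(1)$. Define $S$, $K$, $P$, $\lambda_l$ and $\Phi$ using the noisy inputs. Let $D$ be restriction to the $L^2$ space of the noisy test distribution, so that $\|D\|_F=1$ still holds. The equivalent model, equations (9)–(12), and Lemma B.5 remain valid.

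**The rates.** The function $\kappa$ is Lipschitz on compact subsets of $(-1,1)$. Therefore

$$
K=\big[\kappa((1-\nu)z_i^\top z_j)\big]_{i,j}+(1-\kappa(1-\nu))I+o(1).
$$

Apply Lemma A.1(a) to $\kappa((1-\nu)\,\cdot)$, and use Lemma B.1. This gives

$$
K=\sum_{j\le L}b_j'\Gamma_j+\sigma I+o(1),\qquad b_j'\to c_j(1-\nu)^j,\qquad \sigma=1-\sum_{j\le L}c_j(1-\nu)^j>0 .
$$

The same expansion applies to $b_l^pG_l^p$ for each fixed $l\ge1$. For $\alpha$ orthogonal to the columns of $Y$, it gives

$$
\frac{\alpha^\top S\Pi_lS^*\alpha}{\alpha^\top K\alpha}=\frac{c_l\big(1-\mathbf 1\{l\le L\}(1-\nu)^l\big)}{\sigma}+o(1).
$$

These vectors form a subspace of codimension $o(n)$, and $0\preceq S\Pi_lS^*\preceq K$. By the min-max principle, $\operatorname{tr}(P\Pi_l)/n$ tends to the same positive constant. In particular, $\lambda_k=(1+o(1))\gamma_kn/p^k$ for $1\le k\le L$.

**One task.** For a degree-$k$ harmonic $\phi$, we now have $S\tilde\phi=(1-\nu)^{k/2}Y\hat\phi$. The test vector of Lemma B.2 gives

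$$
\|P\tilde\phi\|^2\ge\frac{(1-\nu)^k}{b_k'/N_k(d)+O(1/n)}=(1-o(1))\|\tilde\phi\|^2 .
$$

So $\|(I-P)Q_k\|=o(1)$ for $k\le L$. As before, this settles the constant target.

Let $g$ be a unit-norm target of degree $1\le k\le L$, and put $g^\sharp=(1-\nu)^{-k/2}\tilde g$. Then $Dg^\sharp=g$, $h^\circ=Pg^\sharp$, and $\mathbb E\,g^\sharp g^{\sharp*}\preceq CQ_k$. Define $m$, $h$, $H$, $V_t$, $\xi_1$ and $\xi_2$ as before. Since $\langle h^\circ,\mathbf 1\rangle=\langle g^\sharp,(P-I)\mathbf 1\rangle$, we again have $\mathbb Em^2=o(1)$, and we may use $h$ in (9). Moreover, $H\preceq CP$ and $\operatorname{tr}H=O(d^k)=o(n)$.

**Later tasks.** By (10) and (11), $V_T=\sum_l\mu_l\Pi_l$ with $0\le\mu_l\le C$. Taking traces in $\Phi(V_T)+\bar H=V_{T+1}\succeq V_T$ gives

$$
\sum_l\mu_l\operatorname{tr}(P\Pi_l)\le\operatorname{tr}H=o(n).
$$

Hence $\mu_l=o(1)$ for each fixed $l\ge1$. Since $\Pi_0h=0$, we also have $\mu_0\le C\|(I-P)\Pi_0\|^2=o(1)$. By Lemma A.1(a),

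$$
\mathbb E\|D\xi_2\|^2=\sum_lb_l^p\mu_l=o(1).
$$

**The old signal.** The kernel of $Q_k$ at $(x,x)$ equals $a_k\|W^\top x\|^{2k}$, and $\|K^{-1}\|\le C$. Therefore

$$
\|P_1Q_k\|^2\le C\sum_{i\le n}\|W^\top O_1x_i\|^2 .
$$

The $j$th moment of the right side is at most $C_j(nd/p)^j\le C_jp^{-j/3}$. Take $\eta=p^{-1/12}$ and $j=6k+6$. Then $\mathbb P(\|P_1Q_k\|>\eta)=O(p^{-k-1})=o(\lambda_k)$. Lemma B.5 and $\|(I-P)Q_k\|=o(1)$ give

$$
\mathbb E\|D\xi_1-(1-\lambda_k)^Tg\|^2=o(1).
$$

The risk is thus $(1-(1-\lambda_k)^T)^2+o(1)$. Apply (12) with $\lambda'=1-e^{-\gamma_kn/p^k}$, and add the degrees. ∎
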